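# GREEDY RESIDUAL QUANTIZATION WITH A SHARED CODEBOOK: SHARP CONSTANTS AND DEPTH EXPONENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Residual quantizers such as RQ-VAE reuse one codebook of $J$ vectors at all $S$ stages and select the nearest codeword at each stage. The analysis of Subdivision Measure Matching bounds their error from below by counting multisets of codewords. We study how far this bound can be raised for the greedy encoder. For fixed depth $S$ and dimension $D$, as $J\to\infty$, every shared codebook has effectively at most $(J/S)^S$ reconstructions, whereas counting allows about $J^S/S!$. The best maximum-norm error on the unit cube is $(\frac12+o(1))(S/J)^{S/D}$. For uniform inputs, the best mean squared error is asymptotically that of an optimal quantizer with $(J/S)^S$ points. In this limit, sharing gains nothing over dividing the codewords among the stages. For fixed $J$ and $D\ge2$, as $S\to\infty$, we find the exact worst-case exponents of codebooks containing zero: $\lfloor (J-1)/D\rfloor$ on $[0,1]^D$ and $\lfloor (J-1)/(D+1)\rfloor$ on the centered cube.

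## 1 INTRODUCTION

Residual quantization represents a vector as a sum of codewords, each chosen to approximate what the earlier ones left over (Juang & Gray, 1982). RQ-VAE takes all of them from a single codebook, so that every stored vector is available at every depth (Lee et al., 2022). Subdivision Measure Matching (SMM) uses the digits of a nested grid instead (Anonymous, 2027). With $S$ symbols of $J$ values each, SMM has maximum-norm error $\frac12J^{-S/D}$ on $[0,1]^D$. Proposition 1 of that paper shows that a shared, unscaled, sum-decoded codebook has error at least

$$\frac12\binom{S+J-1}{S}^{-1/D},\tag{1}$$

because a sum does not record the order of its terms.

Bound (1) holds for every encoder, and it leaves the value of sharing undecided. Dividing $J$ stored vectors into $S$ separate codebooks gives at most $(J/S)^S$ sums. For large $J$, sharing them gives about $S^S/S!$ times as many, a factor exponential in the depth. We ask whether the greedy encoder of RQ-VAE can use these additional sums.

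We show that, at fixed depth and dimension, it asymptotically cannot. Efficient codebooks need not separate by stage. For example, with codewords on the coordinate axes, the encoder may visit the axes in any order. Our proof groups codewords into boundedly many classes and shows that classes used together satisfy an approximate orthogonality relation. The cube has no room for $S+1$ large classes related in this way, and a clique-counting inequality gives the sharp constant.

We also study growing depth at fixed codebook size. Here the answer depends on the position of the origin, which plays no role in (1).

Our contributions are the following.

1. For fixed $S,D$ and $J\to\infty$, we prove that **greedy encoding has effective size at most $(J/S)^S$**, with no assumption on the codebook (Theorem 1).
2. In the same limit, we obtain **sharp constants** for worst-case error and for mean squared error on uniform inputs. The advantage of SMM over the best greedy shared quantizer tends to $S^{S/D}$, where (1) gives $(S!)^{1/D}$.
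3. For fixed $J$ and $D\ge2$, we find the **exact depth exponents** of codebooks containing zero (Theorem 2). When $D$ divides $J-1$, greedy encoding attains (1) on $[0,1]^D$ up to a factor independent of $S$.
4. On the centered cube, we show that the depth lower bound **needs only one short codeword**, at the loss of one power of $S$. An example with large $J$ shows that it can fail without one (Theorem 3).

## 2 RELATED WORK

### 2.1 Residual and Additive Quantization

Multistage quantization goes back to Juang & Gray (1982). Chan & Gersho (1991) share codebooks to reduce storage, and Babenko & Lempitsky (2014) search jointly over the summands. Hemimy (2026) shows that reusing an unscaled scalar grid in an audio codec produces fixed points or two-cycles. The closest result to ours is (1), and we know of no earlier improvement of it for greedy encoding with arbitrary shared codebooks. For mean squared error, our benchmark is the high-resolution theory of unconstrained quantizers (Zador, 1982; Graf & Luschgy, 2000).

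### 2.2 Additive Bases

With exhaustive encoding and $D=1$, codebook design is closely related to the postage stamp problem (Rohrbach, 1937). In that setting sharing does help. Mrose (1979) constructs $J$ integers whose pairwise sums contain $(\frac27-o(1))J^2$ consecutive integers. At $S=2$ this gives error $(\frac74+o(1))J^{-2}$, below our greedy optimum $(2+o(1))J^{-2}$. Our lower bound therefore cannot follow from an argument that ignores the encoder.

### 2.3 Convex Geometry and Greedy Dynamics

We use the ellipsoid theorem of John (1948) and the symmetrization argument of Zykov (1949), in the weight-shifting form of Motzkin & Straus (1965). Adler et al. (2005) study piecewise translations on Voronoi cells and prove that the accumulated error stays bounded. Our Lemma C.2 is the standard descent estimate for geometrically decreasing step sizes, as in subgradient methods (Goffin, 1977). The new ingredients are the orthogonality graph of Appendix A and the half-space construction of Lemma C.3.

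## 3 METHOD

We define the encoder in Section 3.1. Sections 3.2 and 3.3 describe the codebooks that attain our lower bounds.

### 3.1 Greedy Representations

Write $|\cdot|$ for the Euclidean norm of a vector or the size of a finite set. A codebook $C$ is an ordered set of at most $J$ distinct vectors in $\mathbb R^D$. Let $c(r)$ be the codeword nearest to $r$ in Euclidean distance, with ties resolved by the order. The encoder computes

$$r_0=x,\qquad c_s=c(r_{s-1}),\qquad r_s=r_{s-1}-c_s,\tag{2}$$

and the decoder returns $Q(x)=c_1+\dots+c_S=x-r_S$.

The domain $\Omega$ is either $\Omega_+=[0,1]^D$ or $\Omega_0=[-\frac12,\frac12]^D$. Define

$$R(J,S;\Omega)=\inf_{|C|\le J}\ \sup_{x\in\Omega}\|x-Q(x)\|_\infty .$$

Let $R^0$ be the same infimum over codebooks containing zero. These are exactly the codebooks for which a greedy step never increases the Euclidean norm of any residual.

### 3.2 Nested Grid Codebooks

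Let $K\ge4D$ be a multiple of $2D$, and put $h_s=K^{-s}$. Write $\Omega=I_1^D$, and let $I_s=[-h_{s-1}/2,h_{s-1}/2]$ for $s\ge2$. Set

$$G_s=(h_s\mathbb Z\cap I_s)\cup\Big(\frac{h_s}{D}\mathbb Z\cap[-2Dh_s,2Dh_s]\Big),\qquad C=\bigcup_{s=1}^S G_s^D.\tag{3}$$

The second part of $G_s$ controls the error near the origin, where codewords from different levels compete. This codebook contains zero and has at most $S(K+4D^2+2)^D$ elements.

### 3.3 Tilted Codebooks

For a finite base set $B$, an integer $k\ge1$ and $0<\delta<1$, let

$$C_{k,\delta}(B)=\{0\}\cup\{\delta^jb:\ b\in B,\ 1\le j\le k\}.\tag{4}$$

Making progress in every direction requires $D+1$ base vectors. We use only $D$ by keeping the residual in a half-space.

For $D\ge2$, choose orthonormal coordinates $r=(z,y)\in\mathbb R^{D-1}\times\mathbb R$, with the $y$-axis along the main diagonal of $\Omega_+$. With $e_i$ the basis vectors of $z$-space, define the *tilted base*

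$$b_i=(v_i,\eta),\qquad v_i=e_i\ \ (i<D),\qquad v_D=-2(e_1+\dots+e_{D-1}).\tag{5}$$

The small constant $\eta=\eta(D)>0$ is fixed in Appendix C. Every nonzero step lowers $y$, so a long oscillation in $z$ could carry the residual below $y=0$. The factor $2$ in $v_D$ prevents such oscillations by a parity argument.

## 4 RESULTS

### 4.1 Reconstruction Accuracy with Large Codebooks

**Theorem 1 (effective code size).** Fix $S,D\ge1$, $A\ge1$ and $\zeta\in(0,1)$. For all $J\ge J_0(S,D,A,\zeta)$ and every codebook with at most $J$ elements, there is a set $Y\subset\mathbb R^D$ with $|Y|\le(J/S)^S$ such that

$$\operatorname{vol}\big\{x\in\Omega:\ \|x-Q(x)\|_\infty\le AJ^{-S/D},\ \ Q(x)\notin Y\big\}\le\zeta.\tag{6}$$

Thus nearly all accurately encoded inputs are served by at most $(J/S)^S$ reconstructions. The proof is in Appendix A.

**Corollary 1.1 (worst-case error).** For fixed $S,D$ and either cube, as $J\to\infty$,

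$$R(J,S;\Omega)=\Big(\frac12+o(1)\Big)\Big(\frac SJ\Big)^{S/D}.\tag{7}$$

The same holds for $R^0$.

For a probability density $f$ on $\Omega$ and $X\sim f$, let $\mathcal D_n(f)=\inf_{|Y|\le n}\mathbb E\operatorname{dist}(X,Y)^2$. Zador's theorem states that

$$n^{2/D}\mathcal D_n(f)\to q_D\|f\|_{D/(D+2)},$$

where $q_D>0$ depends only on $D$ (Graf & Luschgy, 2000, Theorem 6.2).

**Corollary 1.2 (mean squared error).** For fixed $S,D$ and every probability density $f$ on $\Omega$,

$$\liminf_{J\to\infty}\ \Big(\frac JS\Big)^{2S/D}\inf_{|C|\le J}\mathbb E|X-Q(X)|^2\ \ge\ q_D\|f\|_{D/(D+2)}.\tag{8}$$

For the uniform density, the limit exists and equality holds.

**Storage and prediction cost.** At equal storage, $S$ separate grids of about $J/S$ points already attain (7). At an equal symbol budget, the best greedy shared quantizer has $S^{S/D}+o(1)$ times the worst-case error of SMM. Of its $S\log_2J$ nominal bits, it loses $S\log_2S+o(1)$, and (1) accounts for $\log_2S!$ of these. Both corollaries are proved in Appendix B.

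### 4.2 Depth Scaling

In this section, implied constants depend on $J$ and $D$.

**Theorem 2 (exact depth exponents).** Fix $J\ge1$ and $D\ge2$. As $S\to\infty$,

$$R^0(J,S;\Omega_+)=\Theta\big(S^{-\lfloor (J-1)/D\rfloor}\big),\qquad R^0(J,S;\Omega_0)=\Theta\big(S^{-\lfloor (J-1)/(D+1)\rfloor}\big).\tag{9}$$

Combining the first upper bound with (1) gives a statement about unrestricted codebooks.

**Corollary 2.1 (sharpness of the counting exponent).** If $D\ge2$ divides $J-1$, then $R(J,S;\Omega_+)=\Theta(S^{-(J-1)/D})$.

For example, take $D=2$ and $J=13$. The best codebooks containing zero have error of order $S^{-6}$ on $[0,1]^2$ and of order $S^{-4}$ on the centered square. Exhaustive encoding with unrestricted codebooks has no such dependence on the origin, since translating the codebook translates all of its sums.

**Theorem 3 (short codewords).** Fix $J\ge4$ and $D\ge2$.

(a) Every codebook that contains a vector of Euclidean norm at most $\frac12$ has worst-case error at least $\gamma S^{-\lfloor (J-1)/(D+1)\rfloor-1}$ on $\Omega_0$, where $\gamma=\gamma(J,D)>0$.

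(b) Along depths $S$ divisible by $3$, $R(J,S;\Omega_0)=O(S^{-\lfloor (J-4)/D\rfloor})$.

When $J$ is large relative to $D$, part (b) shows that the hypothesis of part (a) cannot be removed. Its codebook consists of very long vectors, and the residual returns near the origin every third step. Appendix C proves Theorems 2 and 3.

## 5 CONCLUSION

At fixed depth and dimension, a large shared codebook under greedy encoding is asymptotically no more accurate on the cube than the same storage divided among the stages. This determines the limiting advantage of subdivision over that encoder. At fixed codebook size with $D\ge2$ dividing $J-1$, the counting exponent on $[0,1]^D$ cannot be improved. Centering the domain raises the cost of each power of $S$ from $D$ to $D+1$ codewords when the codebook contains zero.

## A EFFECTIVE CODE SIZE

### A.1 Convex Sets in a Region of Bounded Volume

John's theorem states that every convex body $P\subset\mathbb R^D$ satisfies $z+E\subset P\subset z+DE$ for some point $z$ and some origin-centered ellipsoid $E$. We use the following consequence.

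**(F)** If a convex body occupies at least a fraction $p$ of the volume of a ball of radius $\rho$ containing it, then it contains a ball of radius $pD^{-D}\rho$.

Indeed, the semi-axes of $E$ are at most $\rho$, and their product is at least $pD^{-D}\rho^D$.

**Lemma A.1 (common inner ellipsoids).** For each $D$ and $\sigma\in(0,1)$, there is $M\ge1$ with the following property. Let $v>0$, let $X$ be measurable with $\operatorname{vol}X\le v$, and let $\mathcal P$ be a family of convex bodies satisfying

$$\operatorname{vol}P\le v,\qquad\operatorname{vol}(P\cap X)\ge\sigma v.$$

Then there is a list of at most $M$ pairs $(z,E)$, with $E$ an origin-centered ellipsoid, such that each $P\in\mathcal P$ satisfies $z+E\subset P\subset z+ME$ for some listed pair.

*Proof.* Suppose $P_1,\dots,P_m\in\mathcal P$ have pairwise intersections of volume less than $\sigma^2v/2$. Cauchy–Schwarz applied to $\sum_i\mathbf 1_{P_i\cap X}$ gives

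$$(m\sigma v)^2\le v\,(mv+m^2\sigma^2v/2).$$

Hence $m\le2/\sigma^2$. Take a maximal such family. Every $P\in\mathcal P$ then meets some $P_i$ in volume at least $\sigma^2v/2$.

Fix $i$ and consider the bodies $P$ that meet $P_i$ in this way. Apply an affine map so that $\mathbb B\subset P_i\subset D\mathbb B$, where $\mathbb B$ is the unit ball, and rescale $v$ accordingly. Since $\sigma v\le\operatorname{vol}P_i\le v$, the new $v$ is bounded above and below in terms of $D$ and $\sigma$.

By (F), $P\cap P_i$ contains a ball of radius $2\tau$, where $\tau=\tau(D,\sigma)>0$. So $P$ contains $z+\tau\mathbb B$ for some $z$ in a fixed finite $\tau$-net of $D\mathbb B$.

For $p\in P$, the body $P$ also contains a cone of height $|p-z|$ over a $(D-1)$-dimensional disc of radius $\tau$. This cone has volume at most $v$, which bounds $|p-z|$ in terms of $D$ and $\sigma$. Undo the affine map and collect the resulting pairs over all $i$ and all net points. □

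### A.2 The Orthogonality Graph

*Proof of Theorem 1.* Constants in this proof depend only on $S,D,A,\zeta$. Put

$$\varepsilon=AJ^{-S/D},\qquad \theta=\frac{\zeta}{4(S+1)},\qquad U=\{x\in\Omega:\|r_S(x)\|_\infty\le\varepsilon\}.$$

**Regular inputs.** Let $V_a$ be the closed Voronoi cell of the codeword $a$. For an input $x$ with code $c_1,\dots,c_S$, define

$$P_0=\Omega,\qquad P_s=(P_{s-1}\cap V_{c_s})-c_s.$$

The set $P_s$ is compact and convex, contains $r_s(x)$, and depends only on the prefix $c_1,\dots,c_s$. Ties occur on a null set. Hence the set $W$ of inputs with this prefix agrees with $P_s+c_1+\dots+c_s$ up to a null set.

Call a prefix of length $s$ *bad* if

$$\operatorname{vol}(W\cap U)<\theta\max(J^{-s},\operatorname{vol}W).$$

There are at most $J^s$ prefixes of length $s$, and their input sets partition $\Omega$. The bad ones therefore contain at most $2\theta$ of the volume of $U$. Call $x\in U$ *regular* if none of its prefixes of lengths $0,\dots,S$ is bad. The irregular part of $U$ has volume at most $\zeta/2$.

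Let $X_s$ be the set of points within maximum-norm distance $\varepsilon$ of a sum of $S-s$ codewords. Then $\operatorname{vol}X_s\le(2A)^DJ^{-s}$, and $r_s(x)\in X_s$ for every $x\in U$. So $P_s\cap X_s$ contains a translate of $W\cap U$. For regular $x$, it follows that

$$\operatorname{vol}(P_s\cap X_s)\ge\theta J^{-s},\qquad \operatorname{vol}P_s\le\theta^{-1}(2A)^DJ^{-s}.\tag{A1}$$

**Reference ellipsoids.** Apply Lemma A.1 at each stage, with $v=\theta^{-1}(2A)^DJ^{-s}$ and $\sigma=\theta^2(2A)^{-D}$. We obtain one list $\mathcal L$ of at most $(S+1)M$ pairs. For every regular $x$, there are $(z_s,E_s)\in\mathcal L$ with

$$z_s+E_s\subset P_s\subset z_s+ME_s,\qquad 0\le s\le S.\tag{A2}$$

If $s\le t$, a translate of $P_t$ lies in $P_s$. Taking difference sets gives $E_t\subset ME_s$. Since $c_t=r_{t-1}-r_t$, we obtain

$$c_t\in z_{t-1}-z_t+2M^2E_s,\qquad 0\le s<t\le S.\tag{A3}$$

The set $X_S$ is the cube $[-\varepsilon,\varepsilon]^D$. By (A1) and (F), $P_S\cap X_S$ contains a ball whose radius is a constant multiple of $\varepsilon$. Every $P_s$ contains a translate of this ball. Thus, for a constant $\beta>0$,

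$$\beta J^{-S/D}\,\mathbb B\subset E_s,\qquad 0\le s\le S.\tag{A4}$$

**Classes of codewords.** For each triple $(z,E),(z',E'),(z'',E'')$ from $\mathcal L$, partition $z'-z''+2M^2E$ into pieces whose difference sets lie in $E/S$. A bounded number of pieces suffices, as one sees by mapping $E$ to the unit ball. Label each codeword $a$ with the following information:

1. for each $(z,E)\in\mathcal L$, whether $z+E\subset V_a-a$;
2. for each triple, which piece contains $a$, or that none does.

Codewords with equal labels form a *class*. The number of classes is bounded independently of $J$ and $C$.

Fix a regular $x$, and let $F_s$ be the class of $c_s$ for $1\le s\le S$. By (A3) and the second label,

$$F_t-F_t\subset E_s/S,\qquad 0\le s<t\le S.\tag{A5}$$

Since $E_0\subset[-\frac12,\frac12]^D$, every $F_t$ has diameter at most $\sqrt D$.

Next let $a,a'\in F_s$ and $d=a-a'$. We have $z_s+E_s\subset P_s\subset V_{c_s}-c_s$. By the first label, $z_s+E_s$ lies in both $V_a-a$ and $V_{a'}-a'$. Each of its points $r$ therefore satisfies $|r|\le|r\pm d|$, that is, $|\langle r,d\rangle|\le|d|^2/2$. Applying this to $r=z_s\pm e$ gives

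$$|\langle e,d\rangle|\le|d|^2/2\qquad(e\in E_s,\ d\in F_s-F_s).\tag{A6}$$

By (A4) and (A6), distinct elements of $F_s$ are at least $2\beta J^{-S/D}$ apart.

**The graph.** Take as vertices the classes that have diameter at most $\sqrt D$, are $2\beta J^{-S/D}$-separated, and have at least $J/\log J$ elements. Join $F$ and $F'$ if

$$|\langle d,d'\rangle|\le\frac{\max(|d|,|d'|)^2}{2S}\qquad\text{for all }d\in F-F,\ d'\in F'-F'.\tag{A7}$$

Taking $d=d'\ne0$ shows that no vertex satisfies (A7) with itself. By (A5) and (A6), the classes $F_s,F_t$ of a regular input satisfy (A7) whenever $s<t$. Consequently, either $F_1,\dots,F_S$ are distinct and form a clique, or one of them has fewer than $J/\log J$ elements.

For large $J$, the graph has no clique of size $S+1$. Suppose it had one, and consider all tuples with one element from each of its classes. Two distinct tuples have differences $d_0,\dots,d_S$, not all zero. If $d_i$ is the longest, (A7) gives

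$$\Big\langle\sum_jd_j,\ d_i\Big\rangle\ge\frac{|d_i|^2}{2},\qquad\text{so}\qquad\Big|\sum_jd_j\Big|\ge\beta J^{-S/D}.$$

The sums of the tuples are thus $\beta J^{-S/D}$-separated, and they lie in a set of diameter at most $(S+1)\sqrt D$. A volume comparison shows that there are $O(J^S)$ of them. But there are at least $(J/\log J)^{S+1}$ tuples, a contradiction.

**Counting reconstructions.** Let $Y$ consist of all sums with one term from each class of an $S$-clique. Then $|Y|$ is at most

$$\sum_{S\text{-cliques }\mathcal C}\ \prod_{F\in\mathcal C}w_F,\qquad w_F=|F|,\qquad \sum_Fw_F\le J.$$

Two nonadjacent vertices never occur in the same product. The expression is therefore affine under a transfer of weight between them, and we can move all their weight to one of them without decreasing it. Repeating this leaves the weight on a single clique, which has at most $S$ vertices. The arithmetic–geometric mean inequality gives $|Y|\le(J/S)^S$.

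Finally, a regular input with $Q(x)\notin Y$ uses a codeword from a small class. There are $O(J/\log J)$ such codewords, and hence $O(J^S/\log J)$ such sums. Each sum serves a subset of $U$ of volume at most $(2A)^DJ^{-S}$. Their total volume is at most $\zeta/2$ for large $J$. Adding the irregular inputs proves (6). □

## B RECONSTRUCTION BOUNDS

**Lemma B.1 (nested grids).** For the codebook (3), $r_s\in I_{s+1}^D$ for all $x\in\Omega$ and $s\le S$. For $s<S$, this remains true if $G_S^D$ is replaced by any finite subset of $I_S^D$.

*Proof.* Suppose $r=r_{s-1}\in I_s^D$. Codewords from earlier levels lie in $h_s\mathbb Z^D$ because $D$ divides $K$. Codewords from later levels lie in $I_{s+1}^D$ because $K\ge4D$.

If $\|r\|_\infty\le2Dh_s$, the second part of $G_s$ supplies a codeword within Euclidean distance $\sqrt D\,h_s/(2D)\le h_s/2$. Hence $r_s\in I_{s+1}^D$.

Otherwise, all later codewords are farther than $(2D-\frac12)h_s$ from $r$. The endpoints of $I_s$ belong to $h_s\mathbb Z$, so $G_s^D$ contains a nearest point of $h_s\mathbb Z^D$, at distance at most $\sqrt D\,h_s/2$. The selected codeword is therefore a nearest point of $h_s\mathbb Z^D$ or of $G_s^D$. Both are product sets, so its error is at most $h_s/2$ in each coordinate. □

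*Proof of Corollary 1.1.* The largest admissible $K$ with $S(K+4D^2+2)^D\le J$ is $(1-o(1))(J/S)^{1/D}$. Lemma B.1 gives error at most $K^{-S}/2$, which proves the upper bound for $R^0$ and for $R$.

For the lower bound, it suffices to consider codebooks with worst-case error $\varepsilon\le(S/J)^{S/D}$. Apply Theorem 1 with $A=S^{S/D}$. The cubes of side $2\varepsilon$ centered on $Y$ cover volume at least $1-\zeta$, so

$$(2\varepsilon)^D(J/S)^S\ge1-\zeta.$$

Let $J\to\infty$ and then $\zeta\to0$. □

*Proof of Corollary 1.2.* Fix $A$ and $\zeta$, and put $\varepsilon=AJ^{-S/D}$. Take $Y$ from Theorem 1. For large $J$, there is a grid $Y'$ with Euclidean covering radius at most $\varepsilon$ on $\Omega$ and with at most $(\sqrt D/A)^DJ^S$ points.

Outside the set in (6), either $Q(x)\in Y$ or $|x-Q(x)|>\varepsilon$. In both cases, $|x-Q(x)|\ge\operatorname{dist}(x,Y\cup Y')$. This distance is at most $\varepsilon$ throughout $\Omega$. Hence, with $n=\lfloor(S^{-S}+(\sqrt D/A)^D)J^S\rfloor$,

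$$\mathbb E|X-Q(X)|^2\ge\mathcal D_n(f)-\varepsilon^2\sup_{\operatorname{vol}Z\le\zeta}\int_Zf.$$

The supremum tends to zero with $\zeta$ because $f$ is integrable. Multiply by $(J/S)^{2S/D}$ and let $J\to\infty$, $\zeta\to0$ and $A\to\infty$, in that order. Zador's theorem gives (8).

Now let $X$ be uniform. In (3), replace $G_S^D$ by an optimal $K^D$-point quantizer for the uniform law on $I_S^D$, together with a midpoint grid of $\lceil K^{3/4}\rceil^D$ points in that cube. The codebook has at most $(S+o(1))K^D$ elements.

At a stage $s<S$, consider the lattice cells $g+I_{s+1}^D\subset I_s^D$, with $g\in h_s\mathbb Z^D$ and $\min_i|g_i|\ge4Dh_s$. They fill a fraction $1-O(1/K)$ of $I_s^D$. Every codeword outside $h_s\mathbb Z^D$ has a coordinate of size at most $2Dh_s$, so interior points of such a cell select $g$.

It follows that the law of $r_{S-1}$ is a multiple of the uniform law on $I_S^D$, plus a nonnegative remainder of mass $O(1/K)$. By Lemma B.1, the remainder is also supported on $I_S^D$. The uniform part contributes at most $(q_D+o(1))K^{-2S}$ to the error. Because of the added grid, the remainder contributes $O(K^{-1}\cdot K^{-2S+1/2})$. Taking $K=(1-o(1))(J/S)^{1/D}$ proves equality. □

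## C DEPTH BOUNDS

### C.1 A Scale with Too Few Codewords

**Lemma C.1 (missing direction).** Put $k=\lfloor (J-1)/D\rfloor$ for $\Omega_+$ and $k=\lfloor (J-1)/(D+1)\rfloor$ for $\Omega_0$. For any codebook, let $\mu=\min_{c\in C}|c|$ and $\varepsilon=\sup_{x\in\Omega}|r_S(x)|$. Then

$$\max(\varepsilon,S\mu)\ge\frac{(8\sqrt D\,S)^{-k}}{4\sqrt D}.\tag{C1}$$

*Proof.* Let $c_*$ be a shortest codeword, and put $\rho_j=\frac12(8\sqrt D\,S)^{-j}$. The sets

$$W_j=\{c\in C\setminus\{c_*\}:\ 4\rho_{j+1}<|c|\le4\rho_j\},\qquad 0\le j\le k,$$

are disjoint. Choose one of least size, and write $\rho=\rho_j$.

On $\Omega_+$, it has at most $D-1$ elements. Take a unit vector $u$ orthogonal to them, with its sign chosen so that some $u_i\ge D^{-1/2}$. Let $x$ be $\rho$ times the $i$-th standard basis vector.

On $\Omega_0$, it has at most $D$ elements. If they do not span $\mathbb R^D$, take a unit vector $u$ orthogonal to them. Otherwise solve $\langle u,c\rangle=-1$ for all $c\in W_j$ and normalize $u$. Let $x=\rho u$.

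In both cases $x\in\Omega$, $|x|=\rho$, $\langle u,x\rangle\ge\rho/\sqrt D$, and $\langle u,c\rangle\le0$ on $W_j$.

If $S\mu\ge\rho/(2\sqrt D)$, then (C1) holds. Otherwise, the greedy inequality $|r_s|\le|r_{s-1}|+\mu$ gives $|r_s|\le2\rho$ for $s\le S$, and hence $|c_s|\le4\rho$. Each $c_s$ therefore belongs to $W_j$ or has norm at most $\rho/(2\sqrt D\,S)$. It follows that $\langle u,r_S\rangle\ge\rho/(2\sqrt D)$, which gives (C1). □

### C.2 Descent in a Half-Space

**Lemma C.2 (descent).** Consider a trajectory of $C_{k,\delta}(B)$. Let $\alpha>0$, let $H\ge\max(|r_0|,\max_{b\in B}|b|^2/\alpha)$, and put $N=k\lceil2H/(\alpha\delta)\rceil$. If

$$\max_{b\in B}\langle r_s,b\rangle\ge\alpha|r_s|\qquad\text{for all }s<N,$$

then $|r_s|\le H\delta^k$ for all $s\ge N$.

*Proof.* The norm never increases, because zero is a codeword. If $s<N$, $1\le j\le k$ and $|r_s|\ge H\delta^j$, comparison with the best codeword of level $j$ gives

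$$|r_{s+1}|^2\le|r_s|^2-2\alpha\delta^j|r_s|+\alpha H\delta^{2j}\le|r_s|^2-\alpha\delta^j|r_s|.$$

So the norm falls by at least $\alpha\delta^j/2$. Passing from $H\delta^{j-1}$ to $H\delta^j$ takes at most $\lceil2H/(\alpha\delta)\rceil$ steps. □

The vectors $v_i$ in (5) positively span $\mathbb R^{D-1}$. Choose $\alpha_0\in(0,1]$ with $\max_i\langle z,v_i\rangle\ge\alpha_0|z|$ for all $z$, and set

$$\kappa=D^{-1/2},\quad\sigma=\frac{\alpha_0}{12D},\quad\Phi=\frac3{\alpha_0},\quad\Gamma=2+\frac2\sigma+4\Phi,\quad\eta=\frac{\kappa}{2(2+\Phi+D\Gamma)}.$$

Then $\eta\le\sigma/2\le\alpha_0$ and $1\le|b_i|^2\le4D$. The cone $\mathcal K=\{r:y\ge\kappa|r|\}$ contains $\Omega_+$. On the half-space $y\ge0$,

$$\max_i\langle r,b_i\rangle\ge\alpha_0|z|+\eta y\ge\eta|r|.\tag{C2}$$

**Lemma C.3 (no overshoot).** Let $D\ge2$ and $\delta\le\sigma/2$. For the tilted base, every trajectory of (4) that starts in $\mathcal K$ has $y\ge0$ at all times.

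*Proof.* Suppose a trajectory reaches $y<0$. Restart it at its last earlier visit to $\mathcal K$. This point is nonzero, since zero is a fixed point. Rescale the trajectory and the codebook so that $|r_0|=1$. Then $y_0\ge\kappa$.

Let $t$ be the first time with $y_t<\kappa/2$. For $1\le s<t$, we have $\kappa/2\le y_s<\kappa|r_s|$. Since $\kappa^2\le\frac12$, this implies

$$|r_s|>\tfrac12,\qquad|z_s|\ge|r_s|/\sqrt2>\tfrac13.\tag{C3}$$

A step that subtracts $hb_i$ has *scale* $h$ and *type* $i$. It lowers $y$ by $\eta h$, and $h\le|hb_i|\le2$. Its *gain* is the decrease in $|r|^2$. Gains are nonnegative and sum to at most $1$. We bound the total scale of the steps taken from $r_1,\dots,r_{t-1}$.

**Fine steps.** Call a step fine if $h\le\sigma$. By (C3), some codeword of the same scale offers gain at least

$$2h\alpha_0/3-4Dh^2\ge\alpha_0h/3.$$

The greedy choice gains at least as much. The fine steps therefore have total scale at most $\Phi$.

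**Coarse steps.** The remaining steps have scales in $(\sigma,2]$. Since $\delta\le\sigma/2$, they all have the same scale $h$. Let $n_i$ be the number of coarse steps of type $i$, and write $z^{(i)}$ for the $i$-th coordinate of $z$.

For $i<D$, such a step from $(z,y)$ has gain

$$g=2h(z^{(i)}+\eta y)-h^2(1+\eta^2).$$

Consider two successive coarse steps of type $i$, taken from $(z,y)$ and $(\tilde z,\tilde y)$ with gains $g$ and $\tilde g$. Since $|y-\tilde y|\le1$ and $\eta\le h/2$,

$$|\tilde z^{(i)}-z^{(i)}|\le\frac{g+\tilde g}{2\sigma}+\frac h2.\tag{C4}$$

The first of these steps changes $z^{(i)}$ by $-h$. Each intervening coarse step changes it by $0$ or $2h$. The coarse contribution is thus an odd multiple of $h$. If the intervening fine steps have total scale $\phi$, then $|\tilde z^{(i)}-z^{(i)}|\ge h-2\phi$. Together with (C4), this gives

$$h\le(g+\tilde g)/\sigma+4\phi.$$

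Summing over successive pairs yields $(n_i-1)h\le2/\sigma+4\Phi$. Hence $n_ih\le\Gamma$ for $i<D$.

The coordinate $z^{(1)}$ changes by at most $2$ between $r_1$ and $r_t$. Therefore $2n_Dh\le2+n_1h+2\Phi\le2\Gamma$.

Including the step from $r_0$, the total scale up to time $t$ is at most $2+\Phi+D\Gamma$. Thus

$$y_t\ge\kappa-\eta(2+\Phi+D\Gamma)=\kappa/2,$$

a contradiction. □

*Proof of Theorem 2.* Lemma C.1 with $\mu=0$ and $\|\cdot\|_\infty\ge D^{-1/2}|\cdot|$ gives both lower bounds. Let $k$ be the exponent in that lemma. If $k=0$, the codebook $\{0\}$ gives the upper bound, so assume $k\ge1$.

On $\Omega_0$, let $B$ be the $D+1$ vertices of a regular simplex centered at zero. The hypothesis of Lemma C.2 then holds on all of $\mathbb R^D$ for some $\alpha>0$. On $\Omega_+$, use the tilted base. By Lemma C.3 and (C2), the hypothesis holds along every trajectory with $\alpha=\eta$, provided $\delta\le\sigma/2$.

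In both cases, (4) has at most $J$ elements and $H$ can be chosen to depend only on $D$. Take $\delta=4kH/(\alpha S)$. For large $S$, this is small enough and $N\le S$. The error is at most $H\delta^k=O(S^{-k})$. □

### C.3 Short and Long Codewords

*Proof of Theorem 3.* (a) The hypothesis gives $-c(0)\in\Omega_0$. The depth-$S$ residual of this input is $r_{S+1}(0)$. In the notation of Lemma C.1, both $r_S(0)$ and $r_{S+1}(0)$ therefore have norm at most $\varepsilon$. Their difference is a codeword, so $\mu\le2\varepsilon$. Substituting into (C1) proves the claim.

(b) Put $k=\lfloor (J-4)/D\rfloor$; we may assume $k\ge1$. Let $C'$ be the tilted codebook (4) with $\delta\le\sigma/2$, and let $T$ be its one-step residual map. Let $e$ and $w$ be the unit vectors along the first $z$-axis and the $y$-axis. For a large constant $\Lambda=\Lambda(D)$, use the codewords

$$p_\pm=3\Lambda e\pm\sqrt D\,w,\qquad q=-3\Lambda e-(4\Lambda+\sqrt D)w,\qquad4\Lambda w+C'.$$

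List $p_+$ before $p_-$, and keep the order within $C'$. There are $Dk+4\le J$ codewords.

Start from $r=(z,y)$ with $|r|\le3\sqrt D$. Its distances to the three groups are $3\Lambda$, $5\Lambda$ and $4\Lambda$, up to bounded terms. The first step therefore selects $p_+$ if $y\ge0$ and $p_-$ otherwise. The next distances are $6\Lambda$, $4\Lambda$ and $5\Lambda$, up to bounded terms, so the second step selects $q$. The residual is then within bounded distance of $4\Lambda w$, and the third step selects from $4\Lambda w+C'$. A round of three steps thus acts as

$$r\longmapsto\begin{cases}T(r),&y\ge0,\\ T(r+2\sqrt D\,w),&y<0.\end{cases}\tag{C5}$$

Take $\alpha=\eta$, $H=4D/\eta$ and $N$ as in Lemma C.2, and let $x\in\Omega_0$. While $y\ge0$, the rounds follow $T$ and the norm stays at most $\sqrt D/2$. If this lasts $N$ rounds, the norm is at most $H\delta^k$. Each further nonzero step of $T$ lowers $y$ by at least $\eta\delta^k$. So within $N+H/\eta+1$ rounds, either the residual reaches a fixed point of (C5) with norm at most $H\delta^k$, or $y$ becomes negative.

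In the second case, $r+2\sqrt D\,w$ has norm at most $3\sqrt D$. Its last coordinate is at least $|z|$, so it lies in $\mathcal K$. By Lemma C.3, the second branch of (C5) is never used again. After $N$ more rounds, the norm at the end of every round is at most $H\delta^k$.

Choose $\delta=24kH/(\eta S)$. For large $S$, we have $\delta\le\sigma/2$ and $2N+H/\eta+1\le S/3$. The error at depth $S$ is therefore $O(S^{-k})$. □

## D LIMITATIONS AND FUTURE WORK

Our lower bounds concern the greedy Euclidean encoder with a sum decoder, whereas (1) applies to every encoder. The threshold $J_0$ supplied by the proof of Theorem 1 is very large, so the theorem gives no guarantee at the codebook sizes used in practice. We do not treat $J$, $S$ and $D$ growing together.

The depth exponents are worst-case statements. For unrestricted codebooks on $[0,1]^D$ with $D\ge2$, we place the exponent between $\lfloor (J-1)/D\rfloor$ and $(J-1)/D$, and its value remains open when these differ. Other open questions are the sharp constant in (8) for nonuniform densities and the extent to which beam search recovers the benefit of sharing.
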